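# Delay management beyond the never-meet property: the approximation factor σ² for networks of order σ

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *delay management problem* asks which connections in a public transportation network should be held for late feeders so that the total delay of the customers is minimal. We use the classical model with fixed customer paths and a common period that is at least the largest source delay. Schöbel showed that this problem has a correct linear model, and can be solved in linear time, if the *never-meet property* holds.

We extend this result to all instances by measuring the meeting of delays with the *order* σ, a Strahler number of the event-activity network. The never-meet property implies σ = 1. We present a linear model whose relaxation is within a factor σ² of the optimum, and a deterministic polynomial-time σ²-approximation algorithm. Slack times, source delays and numbers of transfers are arbitrary. For σ = 1 we find an optimal solution, in linear time in the never-meet case, while σ = 2 is strongly NP-hard. Assuming the Unique Games Conjecture, the factor σ² − ε is NP-hard to achieve for every fixed σ ≥ 2 and ε > 0.

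## 1 Introduction

When a feeder is late, the dispatcher has to choose between two groups of customers. Holding the connecting vehicle helps those who change into it, but passes the delay on to everybody else on board. Letting it go costs the changing customers a full period $T$. The *total delay management problem* (TDM) is to take all these decisions together so as to minimize the sum of the customers' delays.

Schöbel [Sch04] proved that a linear model with constant weights is correct, and can be solved in linear time, under the *never-meet property*. This property requires that each source delay spreads along a tree and that these trees are disjoint. In her data the property holds only approximately, and a single violation removes the guarantee.

Gatto et al. [GGJ+04] solved further special cases in a model with one delay size and no slack times. They use minimum cuts for a single delayed train with at most two transfers per customer or with a tree network, and dynamic programming for a corridor. Gatto, Jacob, Peeters and Schöbel [GJPS05] showed that quite restricted versions are NP-complete. Later work treats stronger formulations [DDL19], re-routing [DHSS12], and feasibility versions on temporal graphs [KS25]. We are not aware of an earlier approximation result that extends the never-meet theorem.

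In this paper we determine how much is lost when delays meet. We count meetings as Strahler [Str57] counts confluences of rivers: the *order* increases only where two streams of the same highest order join. Any number of smaller streams may join a larger one without changing its order. With σ denoting the largest order in the network (Definition 2), our results are the following.

- **Order one.** These instances include all never-meet instances. They can be solved exactly, in linear time in the never-meet case (Theorem 3).
- **Arbitrary order.** A solution within a factor σ² of the optimum can be found in polynomial time, where the polynomial does not depend on σ (Theorem 4). The same factor bounds the gap of a linear relaxation (Theorem 2). If at most $q$ directed paths lead from the source delays to any one event, then $\sigma\le 1+\log_2 q$.
- **Optimality.** Order two is strongly NP-hard (Theorem 5). Under the Unique Games Conjecture, the factor σ² − ε is NP-hard for every fixed σ ≥ 2 and ε > 0 (Theorem 6).

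A proof of the Unique Games Conjecture has been announced in [Ope26]. We keep the conjecture as an explicit hypothesis, and only Theorem 6 needs it.

Several of our tools are known. Our variables are states of a dynamic program, as in [MRC90]. Scaling a fractional solution by the number of pieces of an object is familiar from interval and rectangle stabbing [Alo98, GIK02]. Rounding inside the ellipsoid method follows [CFLP00]. The lower bound builds on the path-length tests of Svensson [Sve13], Guruswami and Lee [GL16] and Lee [Lee17], and on the decoding of [KKMO07]. The new steps are the model and its rounding, which pay for missed connections and arrival delays together, and a layered construction in which two losses of σ multiply.

Section 2 introduces the notation and the order. The model is developed in Section 3 and its relaxation is analyzed in Section 4. Section 5 contains the algorithms and Section 6 the lower bounds.

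## 2 Notation and basic properties

We use the setting of [Sch04], with $\mathbb N=\{0,1,\dots\}$. The *event-activity network* $\mathcal N=(\mathcal E,\mathcal A)$ is an acyclic digraph. Its nodes are the arrivals and departures of the vehicles. Its arcs are the driving and waiting activities of the vehicles and the changing activities $\mathcal A_{change}$ of the customers. The remaining data are:

- a slack time $s_a\in\mathbb N$ for each activity $a$;
- a source delay $d_i\in\mathbb N$ for each event $i$, positive exactly on a nonempty set $\mathcal E_{del}$ of arrivals;
- a set $\mathcal P$ of directed customer paths, where $p$ has weight $w_p\in\mathbb N$, consists of $|p|$ events, and ends in the event $i(p)$;
- an integer period $T\ge\max_i d_i$.

**(TDM)**
$$\min\ \sum_{p\in\mathcal P}w_p\big((1-z_p)\,y_{i(p)}+Tz_p\big)$$
over $y\in\mathbb N^{\mathcal E}$ and $z\in\{0,1\}^{\mathcal P}$, such that $y\ge d$, and such that $y_i-y_j\le s_a$ whenever $a=(i,j)$ is not a changing activity or lies on a path $p$ with $z_p=0$.

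The optimal value is denoted by OPT. It is convenient to describe solutions by their dropped connections.

**Notation 1** *A* **route** *is a directed path $Q$, possibly a single event, that starts in some $i\in\mathcal E_{del}$ and satisfies $d(Q):=d_i-\sum_{a\in Q}s_a>0$. A set $Z\subseteq\mathcal A_{change}$* **hits** *a path if it contains one of its activities. Let $y_j(Z)$ be the largest $d(Q)$ of a route that ends in $j$ and is not hit, or $0$ if there is none. Put*
$$f_p(Z)=\begin{cases}T&\text{if $Z$ hits $p$,}\\ y_{i(p)}(Z)&\text{otherwise,}\end{cases}\qquad f(Z)=\sum_{p\in\mathcal P}w_pf_p(Z).$$

**Lemma 1** *Every $Z\subseteq\mathcal A_{change}$ yields a solution of (TDM) of value $f(Z)$, and $\mathrm{OPT}=\min_Z f(Z)$.*

Proof: By induction along a topological order, $y(Z)$ is the smallest vector $y\ge d$ with $y_i-y_j\le s_a$ for all $a=(i,j)\notin Z$. Setting $z_p=1$ exactly for the paths hit by $Z$ gives a feasible solution of value $f(Z)$.

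Conversely, let $(y,z)$ be feasible and put $Z=\{a=(i,j):y_i-y_j>s_a\}$. Every path hit by $Z$ has $z_p=1$, and $y_j(Z)\le\min\{y_j,T\}$ for all $j$. Hence $f(Z)$ is at most the value of $(y,z)$. QED

Let $\mathcal H(i)$ be the subnetwork induced by the events reachable from $i$, regardless of slack times.

**Definition 1** ([Sch04]) *The* **never-meet property** *holds if*

1. *$\mathcal H(i)$ is a tree for each $i\in\mathcal E_{del}$, and*
2. *the networks $\mathcal H(i)$, $i\in\mathcal E_{del}$, are pairwise disjoint.*

An activity whose tail is not reachable from $\mathcal E_{del}$ lies on no route, so it never needs to be dropped. The unreachable events form an initial part of each customer path. We delete them and shorten or remove the customer paths accordingly. *From now on, every event is reachable from $\mathcal E_{del}$.*

**Definition 2** *An event without incoming activities has* **order** *$1$. For any other event $j$, let $k$ be the largest order of the tail of an activity entering $j$. The order of $j$ is $k$ if exactly one entering activity has a tail of order $k$, and $k+1$ otherwise. The* **order** *$\sigma$ of the instance is the largest order of an event.*

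All orders can be computed in linear time.

**Lemma 2**

1. *$\sigma=1$ if and only if no event has two incoming activities. The never-meet property implies $\sigma=1$.*
2. *If each event is the end of at most $q$ directed paths starting in $\mathcal E_{del}$, then $\sigma\le1+\log_2q$.*
3. *Condition 1 of Definition 1 alone implies $\sigma\le1+\log_2|\mathcal E_{del}|$.*

Proof: The equivalence in part 1 is immediate from Definition 2. An event of order $k>1$ has a predecessor of order $k$, or two entering activities with tails of order $k-1$. By induction, an event of order $k$ is therefore the end of at least $2^{k-1}$ paths from $\mathcal E_{del}$. This proves part 2. Condition 1 allows $q=|\mathcal E_{del}|$, and both conditions together allow $q=1$. QED

## 3 A segment-based model for (TDM)

### 3.1 Segments

Fix a *branching* $\mathcal B\subseteq\mathcal A$, that is, a set containing at most one incoming activity of each event. Redirect every activity $a=(i,j)\notin\mathcal B$ to a new leaf $j_a$. The result is a forest $\mathcal F$ of out-trees whose arcs are the activities. We write $u\preceq v$ if $\mathcal F$ contains a directed path from $u$ to $v$. This path is the *segment* $[u,v]$, and $s[u,v]$ is its total slack. We allow $u=v$.

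Cutting a directed path of $\mathcal N$ after each activity outside $\mathcal B$ splits it into segments. The last segment ends in the last event of the path and may consist of this event alone.

**Notation 2** *For $p\in\mathcal P$, let $S_p=[u_p,i(p)]$ be its last segment. Let $\mathcal S_p$ consist of $S_p$ and all other segments of $p$ that contain a changing activity. Let $\alpha,\beta$ be positive integers such that every route has at most $\alpha$ segments and $|\mathcal S_p|\le\beta$ for all $p$.*

Our standard choice for $\mathcal B$ is the set of activities whose two ends have the same order. It is a branching by Definition 2, and the order increases along every other activity. If each customer changes at most $r$ times, we may thus take
$$\alpha=\sigma,\qquad\beta=\min\{\sigma,r+1\}.\tag{1}$$

### 3.2 The formulation

For $Z\subseteq\mathcal A_{change}$ and a node $v$ of $\mathcal F$, let $\mathrm{top}_Z(v)$ be the first node of the longest segment that ends in $v$ and is not hit by $Z$. For $u\preceq v$, put $\varphi^Z(u,v)=1$ if $\mathrm{top}_Z(v)=u$, and $\varphi^Z(u,v)=0$ otherwise. The vector $\varphi^Z$ belongs to the polytope $\Phi$ of all $\varphi\ge0$ with
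$$\sum_{u\preceq v}\varphi(u,v)=1\quad\text{for all nodes }v,\tag{2}$$
$$\varphi(u,v')\le\varphi(u,v)\quad\text{for all arcs }a=(v,v')\text{ of }\mathcal F\text{ and all }u\preceq v,\tag{3}$$
where equality is required in (3) if $a\notin\mathcal A_{change}$. Define
$$h[u,v]=\sum_{u\prec c\preceq v}\varphi(c,v).$$
For $\varphi=\varphi^Z$, the value $h(S)$ indicates whether $Z$ hits the segment $S$.

Now let $Q$ be a route that ends in $i(p)$, with segments $S_1,\dots,S_m=[u,i(p)]$. Define
$$\omega_{pQ}=\sum_{u\prec c\preceq u_p}\varphi(c,i(p)),\qquad g_{pQ}=1-\sum_{k<m}h(S_k)-\omega_{pQ}.$$
For $\varphi=\varphi^Z$, the value $\omega_{pQ}$ indicates that $S_m$ is hit and $S_p$ is not. Using $\omega_{pQ}$ instead of $h(S_m)$ is what gives the exact factor in Section 4.

In the model, $c_{pt}$ indicates that the customers on $p$ lose at least $t$ time units, for $t=1,\dots,T$.

**(TDM-S)**
$$\min\ \sum_{p\in\mathcal P}w_p\sum_{t=1}^Tc_{pt}$$
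such that $\varphi\in\Phi$ is binary and, for all $p$ and $t$,
$$c_{pt}\ge h(S)\quad\text{for all }S\in\mathcal S_p,\tag{4}$$
$$c_{pt}\ge g_{pQ}\quad\text{for all routes $Q$ ending in $i(p)$ with }d(Q)\ge t.\tag{5}$$

### 3.3 Relation to (TDM)

**Lemma 3** *For every $\varphi\in\Phi$ there is a random set $Z\subseteq\mathcal A_{change}$ with $\mathbf E\,\varphi^Z=\varphi$. In particular, $Z$ hits each segment $S$ with probability $h(S)$.*

Proof: Process $\mathcal F$ from the roots downwards. At a root the claim follows from (2). Consider an arc $a=(v,v')$. If $\mathrm{top}_Z(v)=u$, keep $a$ out of $Z$ with probability $\varphi(u,v')/\varphi(u,v)$. By (3) this is a probability, and it equals $1$ unless $a$ is a changing activity. By induction, $\Pr[\mathrm{top}_Z(v')=u]=\varphi(u,v')$ for all $u\preceq v$. By (2), the same holds for $u=v'$. QED

**Theorem 1** *(TDM-S) is equivalent to (TDM). The binary points of $\Phi$ are the vectors $\varphi^Z$, and the best objective value for $\varphi=\varphi^Z$ is $f(Z)$.*

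Proof: The statement on binary points follows from Lemma 3. For $\varphi=\varphi^Z$, the right-hand sides of (4) are $0$ or $1$, and those of (5) are integers not exceeding $1$.

If $Z$ hits $p$, then (4) shows that the smallest feasible $c_{pt}$ is $1$ for all $t$. Otherwise the right-hand sides of (4) vanish, and $g_{pQ}=1$ holds exactly if $Q$ is not hit. The smallest feasible $c_{pt}$ is then $1$ for $t\le y_{i(p)}(Z)$ and $0$ for larger $t$. In both cases these values sum to $f_p(Z)$. QED

## 4 The linear relaxation and the order

The first step is to multiply all hitting probabilities by the same factor.

**Lemma 4** *For every $\varphi\in\Phi$ there is a random set $Z\subseteq\mathcal A_{change}$ that hits each segment $S$ with probability exactly $\min\{1,\alpha h(S)\}$.*

Proof: With $x^+=\max\{x,0\}$, put
$$\begin{aligned}\varphi'(u,v)&=\min\{\alpha\varphi(u,v),\,(1-\alpha h[u,v])^+\}\\&=\min\{1,\alpha h[u,v]+\alpha\varphi(u,v)\}-\min\{1,\alpha h[u,v]\}.\end{aligned}$$
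The second expression telescopes along the ancestors of $v$. Hence $\varphi'$ satisfies (2), and $\sum_{u\prec c\preceq v}\varphi'(c,v)=\min\{1,\alpha h[u,v]\}$.

For an arc $a=(v,v')$ and $u\preceq v$, conditions (2) and (3) give
$$h[u,v']=1-\sum_{c\preceq u}\varphi(c,v')\ge h[u,v].$$
So neither term in the first expression for $\varphi'$ increases when $v$ is replaced by $v'$. Both terms are unchanged if $a\notin\mathcal A_{change}$. Thus $\varphi'\in\Phi$, and Lemma 3 applies to $\varphi'$. QED

**Notation 3** *$\mathcal L$ is the finite set of affine functions $\ell=\sum_pw_p\sum_{t=1}^T\ell_{pt}$ of $\varphi$ in which each $\ell_{pt}$ is the right-hand side of one of the constraints (4), (5) for $c_{pt}$.*

The coefficients of these functions are integers of polynomial encoding length. Theorem 1 gives
$$\ell(\varphi^Z)\le f(Z)\quad\text{for all }\ell\in\mathcal L\text{ and all }Z.\tag{6}$$

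**Lemma 5** *Given a rational $\varphi\in\Phi$, one can compute in polynomial time a set $Z\subseteq\mathcal A_{change}$ and a function $\ell\in\mathcal L$ with $f(Z)\le\alpha\beta\,\ell(\varphi)$.*

Proof: Call a segment *heavy* if $h(S)\ge1/\alpha$, and *light* otherwise. A route is light if all its segments are light.

For each pair $(p,t)$, consider the light routes $Q$ that end in $i(p)$ and have $d(Q)\ge t$. If there are any, let $Q_{pt}$ be one whose last segment is shortest, and call this segment $S_{pt}$. Among the functions $h(S)$ with $S\in\mathcal S_p$, and $g_{pQ_{pt}}$ if it exists, let $\ell_{pt}$ be one with the largest value at $\varphi$. This defines $\ell$.

*Step 1: an upper bound on $f$.* Let $\chi_{pt}(Z)=1$ if $Z$ hits $S_p$, or if $S_{pt}$ exists and is not hit. Let $\chi_{pt}(Z)=0$ otherwise. Put
$$\hat f_{pt}(Z)=\chi_{pt}(Z)+\big|\{S\in\mathcal S_p\setminus\{S_p\}:Z\text{ hits }S\}\big|.$$
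Let $\hat f(Z)=\sum_pw_p\sum_t\hat f_{pt}(Z)$ if $Z$ hits all heavy segments, and $\hat f(Z)=\infty$ otherwise.

We claim that $f\le\hat f$. Suppose that $Z$ hits all heavy segments and that $f_p(Z)\ge t$. If $Z$ hits $p$, then $\hat f_{pt}(Z)\ge1$. Otherwise some route $Q$ ending in $i(p)$ with $d(Q)\ge t$ is not hit. This route is light, so $S_{pt}$ exists and is contained in its last segment. Hence $\chi_{pt}(Z)=1$. Summing over $p$ and $t$ proves the claim.

*Step 2: a set with small $\hat f$ exists.* Take the random set $Z$ of Lemma 4. It hits all heavy segments with probability one. Each $S\in\mathcal S_p$ is hit with probability at most $\alpha\ell_{pt}(\varphi)$. We show that also
$$\mathbf E\,\chi_{pt}(Z)\le\alpha\,\ell_{pt}(\varphi).\tag{7}$$
This is clear if $S_{pt}$ does not exist. Otherwise write $Q=Q_{pt}$. Both $S_{pt}$ and $S_p$ end in $i(p)$, so one contains the other.

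**Case 1:** $S_{pt}\subseteq S_p$. Then $\omega_{pQ}=0$, and $\mathbf E\,\chi_{pt}\le1=1-\alpha\omega_{pQ}$.

**Case 2:** $S_p\subsetneq S_{pt}$. Both segments are light, and the events "$S_p$ is hit" and "$S_{pt}$ is not hit" are disjoint. Therefore
$$\mathbf E\,\chi_{pt}=\alpha h(S_p)+1-\alpha h(S_{pt})=1-\alpha\omega_{pQ}.$$

The route $Q$ has at most $\alpha-1$ segments besides its last one, and they are light. Thus
$$\alpha\,g_{pQ}(\varphi)\ge\alpha-(\alpha-1)-\alpha\omega_{pQ}=1-\alpha\omega_{pQ},$$
which proves (7). Adding at most $\beta$ terms gives $\mathbf E\,\hat f_{pt}\le\alpha\beta\,\ell_{pt}(\varphi)$. Consequently, every minimizer $Z$ of $\hat f$ satisfies $f(Z)\le\hat f(Z)\le\alpha\beta\,\ell(\varphi)$.

*Step 3: computation.* For an event $u$, let $\Delta(u)$ be the largest $d(Q)$ of a light route with last segment $[u,u]$, or $0$ if there is none. In a topological order of $\mathcal N$ we compute
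$$\Delta(u)=\max\Big(\{d_u\}\cup\big\{\Delta(c)-s[c,u_a]:\ a\notin\mathcal B\text{ enters }u,\ c\prec u_a,\ [c,u_a]\text{ light}\big\}\Big).$$
Then $S_{pt}$ is the shortest light segment $[u,i(p)]$ with $\Delta(u)-s[u,i(p)]\ge t$, and $Q_{pt}$ is found by backtracking. For fixed $p$, the range of $t$ splits into at most $|\mathcal E|+1$ intervals on which these choices are constant. All sums over $t$ can hence be formed in polynomial time, even if $T$ is encoded in binary.

Whether a segment ending in $v$ is hit depends only on $\mathrm{top}_Z(v)$. So we obtain tables $\hat f_v$ with $\hat f(Z)=\sum_v\hat f_v(\mathrm{top}_Z(v))$, where $\hat f_v(u)=\infty$ if $[u,v]$ is heavy. Let $\Psi(u,v)$ be the smallest contribution of the subtree of $v$, given $\mathrm{top}_Z(v)=u$. Then
$$\Psi(u,v)=\hat f_v(u)+\sum_{(v,v')\notin\mathcal A_{change}}\Psi(u,v')+\sum_{(v,v')\in\mathcal A_{change}}\min\{\Psi(u,v'),\Psi(v',v')\},$$
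where the sums run over the arcs of $\mathcal F$ leaving $v$. This recursion yields a minimizer of $\hat f$. QED

**Theorem 2** *Let $\mathrm{LP}$ be the optimal value of (TDM-S) without the integrality condition. Then $\mathrm{LP}\le\mathrm{OPT}\le\alpha\beta\cdot\mathrm{LP}$. For the standard branching, $\mathrm{OPT}\le\sigma^2\cdot\mathrm{LP}$, so the relaxation is exact if $\sigma=1$.*

Proof: The first inequality follows from Theorem 1. If $(\varphi,c)$ is a rational optimal solution of the relaxation, then $\ell(\varphi)\le\mathrm{LP}$ for all $\ell\in\mathcal L$. Now apply Lemma 5 and (1). QED

## 5 Solving (TDM)

### 5.1 The special case of order one

In contrast to the never-meet property, order one allows a delayed vehicle to suffer further source delays. Let $\kappa$ be the largest number of events on a directed path that ends in $\mathcal E_{del}$. Condition 2 of Definition 1 implies $\kappa=1$.

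**Theorem 3** *If $\sigma=1$, then (TDM) can be solved exactly with $O(\kappa|\mathcal E|+\sum_p|p|)$ arithmetic operations. This bound is linear in the input under the never-meet property.*

Proof: Here $\mathcal N$ is itself a forest of out-trees. For $u\preceq v$, consider the customers who start at or below $u$ and end at or below $v$. Let $\Psi(u,v)$ be their smallest total delay, given $\mathrm{top}_Z(v)=u$. Let $W_v(u)$ be the weight of those among them who end in $v$, and $W_a(u)$ the weight of those who use the activity $a=(v,v')$.

The delay of $v$ in this state is given by $y(u,u)=d_u$ and $y(u,v')=\max\{d_{v'},y(u,v)-s_a\}$. The subtrees below $v$ can be optimized independently. Dropping $a$ costs $TW_a(u)$ and leaves the customers who start at or below $v'$. Therefore
$$\Psi(u,v)=W_v(u)\,y(u,v)+\sum_{a=(v,v')}\min\{\Psi(u,v'),\ TW_a(u)+\Psi(v',v')\},$$
where the second option is present only for changing activities. OPT is the sum of $\Psi(v,v)$ over the roots, and backtracking gives an optimal $Z$.

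Call $u$ *active* if its subtree contains an event of $\mathcal E_{del}$. All roots are active, and $\Psi(u,u)=0$ for inactive $u$. Hence only states $(u,v)$ with active $u$ are needed. There are at most $\kappa$ of them for each $v$.

To obtain the weights, find for each $p$ the lowest active node $u$ at or above its start. Add $w_p$ to a counter indexed by the depth of $u$ at $i(p)$ and at each activity of $p$. Suffix sums over the at most $\kappa$ depths then give all $W_v(u)$ and $W_a(u)$. QED

### 5.2 Networks of arbitrary order

The relaxation of (TDM-S) may have exponential size, but we need not solve it. For an integer $K$, let
$$\Phi_K=\{\varphi\in\Phi:\ell(\varphi)\le K\text{ for all }\ell\in\mathcal L\}.$$
By (6), $\Phi_K$ is nonempty whenever $K\ge\mathrm{OPT}$.

We use the ellipsoid method in the following form [GLS88, Theorem 6.4.1]. Given a separation oracle for a polyhedron defined by inequalities of polynomially bounded encoding length, it finds a point of the polyhedron, or asserts that there is none, in oracle-polynomial time.

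**Algorithm 1: Testing a bound $K$**

**Input:** An instance of (TDM), $\mathcal B$, $\alpha$, $K$.

**Output:** A set $Z$ with $f(Z)\le\alpha\beta K$, or the statement $K<\mathrm{OPT}$.

**Step 1.** Run the ellipsoid method on $\Phi_K$. Treat each point $\varphi$ that it queries or returns as follows.

- (a) If $\varphi\notin\Phi$, answer with a violated constraint of $\Phi$.
- (b) Otherwise compute $Z$ and $\ell$ by Lemma 5. If $\ell(\varphi)>K$, answer with the inequality $\ell\le K$.
- (c) If $\ell(\varphi)\le K$, stop and output $Z$.

**Step 2.** If the method asserts $\Phi_K=\emptyset$, output $K<\mathrm{OPT}$.

**Theorem 4** *There is a deterministic polynomial-time algorithm that finds, for every instance of (TDM), a solution of value at most $\sigma^2\cdot\mathrm{OPT}$. More generally, given any branching and bounds $\alpha,\beta$ as in Notation 2, it achieves the factor $\alpha\beta$.*

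Proof: Until Algorithm 1 stops, all its answers are valid separating inequalities for $\Phi_K$. A point of $\Phi_K$ always leads to (c). So the algorithm ends in polynomial time, and its output is correct by Lemma 5 and (6).

We now use bisection. We maintain integers $K_0<K_1$ with $K_0<\mathrm{OPT}$, together with a set $Z$ satisfying $f(Z)\le\alpha\beta K_1$. Initially $K_0=-1$, $K_1=T\sum_pw_p$ and $Z=\emptyset$. Each call of Algorithm 1 at the rounded midpoint replaces $K_0$ or $K_1$. At the end $K_1=K_0+1\le\mathrm{OPT}$, because OPT is an integer. The factor $\sigma^2$ follows from (1). QED

Together with (1) and Lemma 2, this gives the following bounds.

**Corollary 1** *Suppose that at most $q$ directed paths lead from $\mathcal E_{del}$ to any one event. Then (TDM) can be approximated in polynomial time within $(1+\log_2q)^2$, and within $(r+1)(1+\log_2q)$ if customers change at most $r$ times. If only condition 1 of the never-meet property is assumed, one may take $q=|\mathcal E_{del}|$.*

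## 6 Lower bounds

### 6.1 Order two

The NP-hardness of general delay management is due to [GJPS05]. The following short reduction shows that it begins at order two.

**Theorem 5** *(TDM) is strongly NP-hard for $\sigma=2$, even if all slack times are zero and each customer changes at most once.*

Proof: We reduce from the independent set problem in a graph with vertices $1,\dots,n$. One vehicle visits the stations $0,1,1',\dots,n,n'$ and has source delay $2i-1$ on arrival at $i$. A feeder arrives at $i$ with source delay $2i$ and has a connection to this vehicle. The order is two. Let $T=2n+1$.

Write $x_i=1$ if the connection at $i$ is maintained, and $x_i=0$ otherwise. The delay at $i'$ is then $2i-1+x_i$. There are three kinds of customers.

- For each $i$, one customer travels from feeder $i$ to $i'$, at cost $T-(T-2i)x_i$.
- For each edge $ij$ with $i<j$, one customer travels from feeder $i$ to $j'$, at cost $T-(T-2j+1)x_i+x_ix_j$.
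- For each $i$, exactly $T-2i-1+\sum_j(T-2j+1)$ customers board at $i$ and travel to $i'$, at cost $2i-1+x_i$ each. The sum runs over the neighbors $j>i$ of $i$.

The total is a constant plus $\sum_{\text{edges }ij}x_ix_j-\sum_ix_i$. Setting one end of an edge with $x_i=x_j=1$ to zero never increases this expression. Its minimum is therefore minus the size of a largest independent set. QED

### 6.2 A layered deletion problem

In the rest of this section $\sigma\ge2$ is a fixed integer. Our goal is the following theorem.

**Theorem 6** *Assume the Unique Games Conjecture. For every $\sigma\ge2$ and $\varepsilon>0$, it is NP-hard to approximate (TDM) within $\sigma^2-\varepsilon$ on instances of order at most $\sigma$.*

We pass through an auxiliary problem.

**Definition 3** *A* **layered instance** *consists of integers $L\ge2$ and $N\ge1$, a digraph $G$, and a rational probability distribution, as follows.*

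- *The vertices of $G$ are divided into layers $1,\dots,\sigma$. Each layer induces a disjoint union of directed paths, called* **chains**, *whose vertices have the positions $1,\dots,N$. Every other arc leads from a layer to the next one.*
- *The distribution is on tuples $(c_1,\dots,c_\sigma)$ with $c_i$ in layer $i$.*

*A vertex set $X$ is* **admissible** *if $G-X$ has no directed path on $L$ vertices. Its* **cost** *is the probability that the random tuple meets $X$. The smallest cost of an admissible set is denoted by* opt.

**Lemma 6** *For fixed $0<\delta\le1$, a layered instance can be transformed in polynomial time into an instance of (TDM) with rational weights and order at most $\sigma$, such that $\mathrm{opt}\le\mathrm{OPT}/T\le\mathrm{opt}+\delta$.*

Multiplying the weights by a common denominator makes them integral and does not affect approximation factors.

Proof: For a vertex $c$ in layer $i$ and position $k$, put $b(c)=\sigma N+1-(i-1)N-k$. Then $1\le b(c)\le\sigma N$, and $b$ decreases strictly along chains and from layer to layer. Let $T=\lceil\sigma N(1+n_G)/\delta\rceil$, where $n_G$ is the number of arcs of $G$.

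There is a central station, and one outer station for each $c$. Three vehicles $g_c^1,g_c^2,g_c^3$ make one trip each, with zero slack. The first and third go from the center to the station of $c$, and the second goes back. The arrival of $g_c^1$ has source delay $b(c)$. The changing activities are:

1. $a_c$ from $g_c^1$ to $g_c^2$, with slack $0$;
2. from $g_c^2$ to $g_{c'}^1$ for each arc $(c,c')$, with slack $b(c)-b(c')-1$;
3. from $g_c^2$ to $g_{c'}^1$ for every other pair with $c'$ in the layer after $c$, with slack $\sigma N$;
4. from $g_c^2$ to $g_c^3$, with slack $b(c)+L-2$.

This network is acyclic. Its slack times are realized by a timetable that increases fast enough along a topological order, with suitable minimal durations.

Each activity of type 2 or 4 gets a customer path consisting of the two trips it connects. The weight is $1$ for type 2 and $T$ for type 4. Each tuple gets the path through $g_{c_1}^1,g_{c_1}^2,\dots,g_{c_\sigma}^1,g_{c_\sigma}^2$, weighted by its probability.

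Only the departure of a vehicle $g_c^1$ can have several incoming activities, and at most one of them comes from its own layer. By induction, the events belonging to layer $i$ have order at most $i$.

No route uses an activity of type 3. A route that starts at the arrival of $g_{c_1}^1$ and follows a path $c_1,\dots,c_m$ of $G$ reaches the arrival of $g_{c_m}^2$ with delay $b(c_m)+m-1$. It therefore extends to $g_{c_m}^3$ if and only if $m\ge L$.

Let $X$ be admissible and $Z=\{a_c:c\in X\}$. The paths of weight $T$ have delay zero, and all event delays are at most $\sigma N$. Hence
$$f(Z)\le T\,\mathrm{cost}(X)+\sigma N(1+n_G)\le T(\mathrm{cost}(X)+\delta).$$

Conversely, suppose that $f(Z)<T$. Then $Z$ contains no activity of type 2 or 4, and all vehicles $g_c^3$ are punctual. So $X=\{c:a_c\in Z\}$ is admissible, and $f(Z)\ge T\,\mathrm{cost}(X)\ge T\cdot\mathrm{opt}$. If $f(Z)\ge T$, then $f(Z)\ge T\cdot\mathrm{opt}$ holds as well, because $\mathrm{opt}\le1$. QED

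### 6.3 The reduction from unique games

We first state the two external ingredients.

**Unique games.** An instance is a bipartite graph $(U,V,E)$ in which all vertices of $V$ have the same degree, with a permutation $\pi_e$ of $\{1,\dots,R\}$ for each edge. A labeling $\lambda$ satisfies $e=(u,v)$ if $\lambda(u)=\pi_e(\lambda(v))$. By [KR08], the Unique Games Conjecture [Kho02] implies that for every $\eta>0$ there is an $R$ for which the following cases are NP-hard to distinguish.

- YES: Some labeling satisfies all edges at a set $V'\subseteq V$ with $|V'|\ge(1-\eta)|V|$.
- NO: No labeling satisfies more than an $\eta$-fraction of the edges.

A *random $u$* will always be the end in $U$ of a uniformly random edge.

**Gaussian bounds.** Let $\Omega$ be a finite set with the uniform measure, and let $F:\Omega^R\to[0,1]$ have the Efron–Stein decomposition $F=\sum_SF_S$. Its low-degree influences are $I_j^{\le\nu}(F)=\sum_{S\ni j,\,|S|\le\nu}\|F_S\|_2^2$. They are convex in $F$, each is at most $1$, and their sum is at most $\nu$. We call $F$ *$(\tau,\nu)$-regular* if all of them are smaller than $\tau$.

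Let $\Gamma_\rho(\mu,\mu')$ be the probability that two standard normal variables with correlation $\rho$ lie below their $\mu$- and $\mu'$-quantiles, respectively. This quantity is nondecreasing in $\mu$ and $\mu'$. For fixed $|\rho|<1$ it is positive when $\mu,\mu'>0$, and $\Gamma_\rho(\mu,\mu)=o(\mu)$ as $\mu\to0$ (see [DMR09, Section 2.3]).

**Fact** ([DMR09, Theorem 3.1]) *Let $M$ be a symmetric Markov operator on $\Omega$ whose nontrivial eigenvalues have largest absolute value $\rho<1$. For every $\zeta>0$ there are $\tau>0$ and $\nu$ such that, for all $R$ and all $F,F':\Omega^R\to[0,1]$ with $F$ $(\tau,\nu)$-regular,*
$$\Gamma_{-\rho}(\mathbf EF,\mathbf EF')-\zeta\le\langle F,M^{\otimes R}F'\rangle\le\Gamma_\rho(\mathbf EF,\mathbf EF')+\zeta.\tag{8}$$

**Parameters.** Fix a rational $\gamma\in(0,1)$, and then a large integer $L$. Put $N=L^2$ and $\Omega=\mathbb Z_L\times\{1,\dots,N\}$. The first component of a symbol is its *value*. A symbol is *blank* if its second component is $1$. Two symbols are *compatible* if their values agree or at least one of them is blank. For $x\in\Omega^R$, the vector $x+1$ arises by adding $1$ to all values, and $(x\circ\pi)_j=x_{\pi(j)}$.

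We use two symmetric Markov operators on $\Omega$.

- $M_1$ draws a new second component uniformly. It keeps the value if neither the old nor the new symbol is blank, and otherwise draws the value uniformly. It only moves between compatible symbols. All entries of $M_1^2$ are positive, so its parameter $\rho_1$ is less than $1$.
- $M_2$ redraws the whole symbol uniformly with probability $\gamma$, and keeps it otherwise. The operator $M_2^2$ has parameter $\rho_2=(1-\gamma)^2$, which does not depend on $L$.

Choose $\tau\le1$ and $\nu\ge1$ such that (8) holds for $M_1$ with $\zeta=\frac12\Gamma_{-\rho_1}(1/N,1/N)$, and for $M_2^2$ with $\zeta=1/N$. Regularity refers to these values from now on. Finally, put $\eta=\tau^2/(4\sigma L\nu N)$ and take the corresponding $R$.

**The layered instance.** The vertices of layer $i$ are the tuples $(i,v,k,x)$ with $v\in V$, $1\le k\le N$ and $x\in\Omega^R$. There are two kinds of arcs.

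- The chains consist of the arcs $(i,v,k,x)\to(i,v,k+1,x+1)$ for $k<N$.
- For $i<\sigma$ there is an arc
$$(i,v,k,z\circ\pi_e)\to(i+1,v',k',(z'+1)\circ\pi_{e'})$$
for all edges $e=(u,v)$ and $e'=(u,v')$ with a common end $u$, all positions $k,k'$, and all $z,z'\in\Omega^R$ that are compatible in every coordinate.

To draw the random tuple, choose a random $u$ and a uniform $z\in\Omega^R$. Then, independently for each $i$, obtain $z^i$ from $z$ by $M_2^{\otimes R}$, and choose a uniform edge $e_i=(u,v_i)$ at $u$ and a uniform position $k_i$. Put $c_i=(i,v_i,k_i,z^i\circ\pi_{e_i})$.

Since $\sigma$, $\gamma$, $L$ and $R$ are constants, the instance can be written down in polynomial time.

**Lemma 7** *In the YES case, $\mathrm{opt}\le(1+\sigma\gamma)/L+2\sigma/L^2$.*

Proof: Let $X$ consist of all $(i,v,k,x)$ for which $v\notin V'$, or $x_{\lambda(v)}$ is blank, or $x_{\lambda(v)}$ has value $0$. For an edge $e=(u,v)$ with $v\in V'$, we have $(z\circ\pi_e)_{\lambda(v)}=z_{\lambda(u)}$. It follows that the value of $x_{\lambda(v)}$ increases by $1$ modulo $L$ along every arc of $G-X$. This value is never $0$, so $X$ is admissible.

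Each $v_i$ is uniform in $V$, so some $v_i$ lies outside $V'$ with probability at most $\sigma\eta\le\sigma/N$. Some $z^i_{\lambda(u)}$ is blank with probability at most $\sigma/N$. Some $z^i_{\lambda(u)}$ has value $0$ only if $z_{\lambda(u)}$ has value $0$ or one of the redrawings produces it. This has probability at most $(1+\sigma\gamma)/L$. QED

**Lemma 8** *In the NO case, $\mathrm{opt}\ge(\sigma^2-o(1))/L$. Here $o(1)$ depends only on $\sigma,\gamma,L$ and tends to $0$ as $L\to\infty$.*

Proof: Let $X$ be admissible. Let $\mathrm{len}(c)$ be the largest number of vertices on a path of $G-X$ that ends in $c$, with $\mathrm{len}(c)=0$ for $c\in X$. Put $X_t=\{c:\mathrm{len}(c)\ge t\}$. Then $X_1$ is the complement of $X$, and $X_L=\emptyset$. For a vertex set $Y$ define
$$F^Y_{u,i}(z)=\Pr\big[(i,v,k,z\circ\pi_e)\in Y\big],$$
where $e=(u,v)$ is a uniform edge at $u$ and $k$ is a uniform position. Call $u$ *good* if $F_{u,i}^{X_t}$ is regular for all $i$ and all $1\le t<L$.

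*Step 1: a random $u$ is good with probability at least $1-1/N$.* Fix $i$ and $t$, and put $H_v(x)=\Pr_k[(i,v,k,x)\in X_t]$. Suppose that $I_j^{\le\nu}(F_{u,i}^{X_t})\ge\tau$ for some $j$. By convexity, the average of $I^{\le\nu}_{\pi_e^{-1}(j)}(H_v)$ over the edges at $u$ is at least $\tau$. So this influence is at least $\tau/2$ for at least a $\tau/2$-fraction of these edges.

Label each such $u$ by such a $j$. Label each $v$ by a uniformly chosen coordinate whose influence on $H_v$ is at least $\tau/2$, if there is one. There are at most $2\nu/\tau$ of these coordinates. Choose all remaining labels arbitrarily. The expected fraction of satisfied edges is at least
$$\Pr_u\big[F_{u,i}^{X_t}\text{ is not regular}\big]\cdot\frac{\tau^2}{4\nu}.$$
In the NO case this is at most $\eta$. A union bound over the fewer than $\sigma L$ pairs $(i,t)$ proves the claim.

Now fix a good $u$ and write $\mu_i(Y)=\mathbf E\,F^Y_{u,i}$. This is a probability measure on layer $i$, and all vertices of one chain have the same mass.

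*Step 2: $X$ is dense in the layers.* Put $t_0=0$, and let $t_i$ be the largest $t\ge0$ with $\mu_i(X_t)\ge1/N$. Thus $t_i<L$ and $\mu_i(X_{t_i+1})<1/N$. Let $Y_i$ be the set of vertices $c\notin X$ of layer $i$ with $\mathrm{len}(c)\le t_{i-1}$. We claim that $\mu_i(Y_i)<1/N$.

If $t_{i-1}=0$, then $Y_i$ is empty. Otherwise no arc leads from $X_{t_{i-1}}$ to $Y_i$. Put $F=F_{u,i-1}^{X_{t_{i-1}}}$ and $F'(z')=F_{u,i}^{Y_i}(z'+1)$. By the definition of the arcs, $F(z)F'(z')=0$ for all compatible $z,z'$. Hence $\langle F,M_1^{\otimes R}F'\rangle=0$. The function $F$ is regular and has mean at least $1/N$. If $F'$ also had mean at least $1/N$, the lower bound in (8) would be positive. This proves the claim.

Let $n_i=(t_i-t_{i-1})^++1$. A vertex of layer $i$ outside $X\cup Y_i\cup X_{t_i+1}$ satisfies $t_{i-1}<\mathrm{len}(c)\le t_i$, which leaves $n_i-1$ possible values. Moreover, len increases strictly along the arcs of $G-X$. Among any $n_i$ consecutive vertices of a chain, one therefore lies in $X\cup Y_i\cup X_{t_i+1}$. This gives
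$$\mu_i(X)\ge\frac{\lfloor N/n_i\rfloor}{N}-\frac2N\ge\frac1{n_i}-\frac3N.$$

If all $n_i\ge2$, then $\sum_in_i=t_\sigma+\sigma\le L+\sigma$, and the Cauchy–Schwarz inequality gives $\sum_i1/n_i\ge\sigma^2/(L+\sigma)$. If some $n_i=1$, the same bound holds as soon as $L\ge\sigma^2$. Consequently,
$$\sum_{i=1}^\sigma\mu_i(X)\ge m:=\frac{\sigma^2}{L+\sigma}-\frac{3\sigma}{L^2},$$
and $0<m<1$ for large $L$.

*Step 3: different layers affect almost disjoint sets of tuples.* Put $\theta=m/\sum_i\mu_i(X)\le1$ and $F_i=\theta F^X_{u,i}$. Since $F^X_{u,i}=1-F^{X_1}_{u,i}$, each $F_i$ is regular. The means of the $F_i$ sum to $m$.

Given $u$ and $z^1,\dots,z^\sigma$, the events $c_i\in X$ are independent and have probabilities at least $F_i(z^i)$. By the Bonferroni inequality and the upper bound in (8),
$$\begin{aligned}\Pr[\text{the tuple meets }X\mid u]&\ge\mathbf E\Big[1-\prod_i\big(1-F_i(z^i)\big)\Big]\\&\ge m-\sum_{i<j}\big\langle F_i,(M_2^2)^{\otimes R}F_j\big\rangle\\&\ge m-\sigma^2\big(\Gamma_{\rho_2}(m,m)+L^{-2}\big).\end{aligned}$$
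Since $\rho_2<1$ does not depend on $L$, the last expression equals $(\sigma^2-o(1))/L$. By Step 1, averaging over $u$ loses at most a factor $1-L^{-2}$. QED

Proof of Theorem 6: Apply Lemma 6 with $\delta=L^{-2}$ to the layered instance. By Lemmas 7 and 8,
$$\frac{\mathrm{OPT}}T\le\frac{1+\sigma\gamma+o(1)}L\ \text{ in the YES case},\qquad\frac{\mathrm{OPT}}T\ge\frac{\sigma^2-o(1)}L\ \text{ in the NO case}.$$
Choose first $\gamma$ small and then $L$ large, so that the ratio of the two bounds exceeds $\sigma^2-\varepsilon$. A $(\sigma^2-\varepsilon)$-approximation algorithm then distinguishes the two cases. QED

## 7 Conclusions

The never-meet instances lie in the first level of a hierarchy that contains all instances of (TDM). At level σ the problem can be approximated within σ². Under the Unique Games Conjecture, no smaller constant is achievable in polynomial time unless P = NP.

Three questions remain open. First, Theorem 6 concerns the order and does not show that the dependence on $q$ in Corollary 1 is optimal. Second, Algorithm 1 uses the ellipsoid method, and a combinatorial algorithm with the same guarantee would be desirable. Third, large slack times shorten the routes, so that a suitable branching can give $\alpha\beta<\sigma^2$. We have not measured these parameters on real timetables.
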